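# Neo-classical minimax problems without least favourable priors

Claude

*Autonomous unpublished manuscript*

Donoho and Johnstone (1996) showed that three weighted minimax problems for a normal mean have the common asymptotic value $\{2\log(\delta^{-1})\}^{1-p/2}$, and that one soft threshold rule attains it in all three. We give a short proof of this theorem, with the sharp constant. It rests on two comparisons of densities, one inside the threshold interval and one outside. No prior, test, formula for a risk function or tail expansion is needed.

The argument applies unchanged to noise with any positive, symmetric, log-concave density. It also supplies the lower bounds for estimation over strong and weak $\ell^p$ balls.

*Keywords:* constrained risk inequality; $\ell^p$ balls; minimax estimation; soft thresholding

## 1. Introduction

This paper gives an elementary proof of the main result of Donoho and Johnstone (1996), henceforth DJ, namely their Theorems 1–3. The setting is a single observation

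$$Y=\theta+Z,\qquad Z\sim N(0,1),$$

and the question is what an estimator must pay elsewhere for having risk of order $\delta$ at $\theta=0$.

The idea is as follows. Put $t=\sqrt{2\log(\delta^{-1})}$. Throughout $[-t,t]$, the standard normal density is at least $\delta$ times its own maximum, and therefore at least $\delta$ times each of its translates. An estimator which does well at the origin is thus small in mean square on $[-t,t]$, whatever the true mean may be. If the mean is a little below $t$, the observation almost always falls in this interval, and the risk is at least about $t^2$. Soft thresholding at $t$ pays essentially no more.

Sections 3 and 4 prove the upper and lower bounds. Each has one lemma and treats the three problems together. Section 5, which is not needed for the main theorem, applies the same lemmas in sequence space. We do not revisit the applications that DJ make to function estimation.

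Section 2 states the results and compares the proof with earlier ones.

## 2. Outline of results

Write $\phi$ for the density of $Z$ and $R(\hat\theta,\theta)=\mathrm E[\{\hat\theta(Y)-\theta\}^2]$ for the risk. Fix $p\in(0,2)$. For $\delta\in(0,1)$ put

$$t=t(\delta)=\sqrt{2\log(\delta^{-1})},\qquad m(\theta)=t^{p-2}\min(\theta^2,t^2),$$

and note that $m(\theta)\le|\theta|^p$. The soft threshold rule is $\eta_t(y)=(|y|-t)_+\operatorname{sgn}(y)$.

### 2.1. THREE PROBLEMS

DJ judge an estimator by three criteria:

$$L(\hat\theta)=\sup_\theta\frac{R(\hat\theta,\theta)}{\delta+|\theta|^p},\qquad
M(\hat\theta)=\sup_\theta\frac{R(\hat\theta,\theta)}{\delta+m(\theta)},$$

$$K(\hat\theta)=\begin{cases}\displaystyle\sup_{\tau\ge1}\tau^{-p}\sup_{|\theta|\le\tau}R(\hat\theta,\theta)&\text{if }R(\hat\theta,0)\le\delta,\\[1ex] \infty&\text{otherwise.}\end{cases}$$

Let $L^p(\delta)$, $M^p(\delta)$ and $K^p(\delta)$ be the infima over all measurable estimators. (In the third problem DJ write $\rho$ for $\delta$.) The following statement comprises their Theorems 1, 2 and 3.

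**Theorem 1** *As $\delta\to0$,*

$$L^p(\delta)\sim M^p(\delta)\sim K^p(\delta)\sim\{2\log(\delta^{-1})\}^{1-p/2}=t^{2-p}.$$

*The rule $\eta_t$ satisfies $R(\eta_t,0)\le\delta$ and is asymptotically minimax in each of the three problems.*

### 2.2. TWO INEQUALITIES

The threshold is the point at which $\phi(t)=\delta\phi(0)$. This has one consequence on each side of it.

***Inequality* [IN]**

$$\phi(y)\ge\delta\,\phi(y-\theta),\qquad |y|\le t,\quad\theta\in\mathbb R.$$

Indeed, the left side is at least $\phi(t)$ and the right side is at most $\delta\phi(0)$.

***Inequality* [OUT]**

$$\phi(t+u)\le\delta\,\phi(u),\qquad u\ge0.$$

Indeed, $(t+u)^2\ge t^2+u^2$.

The upper bound will come from [OUT] and the lower bound from [IN]. The only other facts we use about the noise are its symmetry and $\mathrm E Z^2=1$.

### 2.3. EARLIER PROOFS

For the upper bound, DJ use a closed formula for the risk of $\eta_t$, three consequences of it taken from Donoho and Johnstone (1994a), and an expansion of the normal tail. Johnstone (2019, Chapter 8) obtains such bounds by differentiating the risk function. Our Lemma 1 is a version of these known bounds. We read it off from an inequality that holds for every value of the noise, in the spirit of the deterministic arguments of Donoho (1995).

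Most of the difficulty lies in the lower bound. DJ construct a three-point prior, of the type used by Bickel (1983), whose support is defined by two implicit equations. They compute its Bayes rule, evaluate the risk of that rule at zero by Laplace's method, and tune the prior to meet the constraint exactly. A further calibration carries the result from $K^p$ to the other two problems.

Two methods without priors are well known. The first is the constrained risk inequality of Brown and Low (1996). In the form given by Duchi and Ruan (2018, Corollary 2), it reads here

$$|\theta|\le\sqrt{R(\hat\theta,\theta)}+\mathrm e^{\theta^2/2}\sqrt{R(\hat\theta,0)}.\tag{2.1}$$

When $R(\hat\theta,0)=\delta$, this is informative only up to $\theta^2\sim\log(\delta^{-1})$, so it misses the constant 2 in Theorem 1. The second method, used in adaptive estimation by Lepskii (1991) and Tsybakov (1998), can give sharp constants. It converts the estimator into a test with unequally weighted errors, and bounds those errors through the distribution of the likelihood ratio.

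These two methods are the closest relatives of our Lemma 2, which has the shape of (2.1) and uses the familiar device of changing measure only on a favourable event. The simplification is to take for that event the interval on which $\eta_t$ vanishes. The change of measure is then just [IN], with the same factor for every $\theta$. There is no test to construct and no likelihood ratio to analyse, and the sharp constant survives.

### 2.4. SEQUENCE SPACE

Now observe $y_i=\theta_i+\epsilon_nz_i$, $1\le i\le n$, with independent standard normal $z_i$, and use the loss $\|\hat\theta-\theta\|_2^2$. The strong $\ell^p$ ball of radius $C_n$ is defined by $\sum|\theta_i|^p\le C_n^p$. The weak ball is defined by $|\theta|_{(i)}\le C_ni^{-1/p}$ for all $i$, where $|\theta|_{(i)}$ is the $i$th largest absolute coordinate. Put $\beta_n=n^{-1}(C_n/\epsilon_n)^p$.

**Theorem 2** *Suppose that $\beta_n\to0$ and $(\epsilon_n/C_n)^2\log(\beta_n^{-1})\to0$. Then the minimax risk is asymptotic to*

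$$c\,C_n^p\,\epsilon_n^{2-p}\{2\log(\beta_n^{-1})\}^{1-p/2},$$

*with $c=1$ for the strong ball and $c=2/(2-p)$ for the weak ball. Coordinatewise soft thresholding at $\epsilon_nt(\delta_n)$, where $\delta_n=\beta_n/\log(\beta_n^{-1})$, is asymptotically minimax for both.*

This contains Theorems 4 and 5 of DJ. The formula is due to Donoho and Johnstone (1994b) and Johnstone (1994); see also Jiang and Zhang (2013, equation (2.32)). DJ quote the lower bounds from the first two of these papers. Here they follow from Lemma 2.

## 3. Upper bounds on $L^p$, $M^p$ and $K^p$

**Lemma 1** *For all $\theta$,*

$$R(\eta_t,\theta)\le\min\{\delta+\theta^2,\ (t+1)^2\}.$$

***Proof.*** We have $\min(0,Y+t)\le\eta_t(Y)\le\max(0,Y-t)$. Subtracting $\theta$ gives

$$\min(-\theta,Z+t)\le\eta_t(Y)-\theta\le\max(-\theta,Z-t),$$

so the squared error is at most $\theta^2+(|Z|-t)_+^2$. The first bound follows because, by [OUT],

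$$\mathrm E(|Z|-t)_+^2=2\int_0^\infty u^2\phi(t+u)\,\mathrm du\le\delta\,\mathrm EZ^2=\delta.$$

The second follows from $|\eta_t(Y)-\theta|\le t+|Z|$. □

Let $t\ge1$ and $U=(t+1)^2/t^p$, so that $U\ge t^{2-p}\ge1$. Use the first bound of the lemma for $|\theta|\le t$, where $\theta^2=t^{2-p}m(\theta)$. Use the second for $|\theta|>t$, where $(t+1)^2=Um(\theta)$. In both cases,

$$R(\eta_t,\theta)\le U\{\delta+m(\theta)\}\le U(\delta+|\theta|^p).\tag{3.1}$$

The lemma also gives $R(\eta_t,0)\le\delta$. Since $\delta+|\theta|^p\le(1+\delta)\tau^p$ whenever $\tau\ge\max(1,|\theta|)$, we conclude that

$$\max\{L(\eta_t),M(\eta_t),K(\eta_t)\}\le(1+\delta)U\sim t^{2-p}.\tag{3.2}$$

## 4. Lower bounds on $L^p$, $M^p$ and $K^p$

Let $t\ge3$ and put $\mu=t-\sqrt t$, so that $1\le\mu\le t$.

**Lemma 2** *For every estimator $\hat\theta$ and every $\theta\in[0,\mu]$,*

$$\theta\sqrt{1-1/t}\le\sqrt{R(\hat\theta,\theta)}+\sqrt{R(\hat\theta,0)/\delta}.$$

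***Proof.*** Let $\|g\|^2=\int_{-t}^tg(y)^2\phi(y-\theta)\,\mathrm dy$. Regarding $\theta$ as a constant function, we have

$$\|\theta\|\le\|\hat\theta-\theta\|+\|\hat\theta\|.$$

On the right, $\|\hat\theta-\theta\|^2\le R(\hat\theta,\theta)$ by definition, and $\|\hat\theta\|^2\le R(\hat\theta,0)/\delta$ by [IN]. On the left, Chebyshev's inequality gives

$$\|\theta\|^2\ge\theta^2\,\mathrm P(|Z|\le\sqrt t)\ge\theta^2(1-1/t).\qquad\square$$

Take any estimator, let $V$ be any one of $L(\hat\theta)$, $M(\hat\theta)$ and $K(\hat\theta)$, and put $\bar V=\max(1,V)$. In each of the three cases the definition gives

$$R(\hat\theta,0)\le\bar V\delta,\qquad R(\hat\theta,\mu)\le\bar V(1+t^p).$$

(For $M$ use $m(\mu)\le\mu^p$; for $K$ take $\tau=\mu$.) Lemma 2 at $\theta=\mu$ now yields

$$\max(1,V)\ge\frac{(t-\sqrt t)^2(1-1/t)}{(1+\sqrt{1+t^p})^2}\sim t^{2-p}.\tag{4.1}$$

The bound does not depend on the estimator. It exceeds 1 for small $\delta$, and is then a bound on $V$ itself. Together, (3.2) and (4.1) prove Theorem 1. □

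***Remark 1*** *Other noise*

Let $Z$ have an even, everywhere positive, log-concave density $f$ with variance one. Define $t>0$ by $f(t)=\delta f(0)$, so that $t\to\infty$ as $\delta\to0$. Then [IN] holds for $f$ because $f$ decreases on $[0,\infty)$, and [OUT] holds because log-concavity gives $f(t+u)f(0)\le f(t)f(u)$. So, with this $t$, all three values are again asymptotic to $t^{2-p}$, and $\eta_t$ is asymptotically minimax. For earlier work on thresholding in non-Gaussian noise, see Averkamp and Houdré (2003).

***Remark 2*** *The finer upper bound*

DJ record in their (3.7) that $M(\eta_t)\le(t^2+1)/t^p$ for small $\delta$. This is not needed for Theorem 1, but it is easily recovered. The function $h(y)=y-\eta_t(y)$ is non-decreasing and $|h|\le t$. Hence

$$\mathrm E\{Zh(Y)\}=\mathrm E[Z\{h(\theta+Z)-h(\theta)\}]\ge0,$$

and $R(\eta_t,\theta)=\mathrm E[\{Z-h(Y)\}^2]\le1+t^2$. Thus (3.1) holds with $U=(t^2+1)/t^p$ for all $t\ge1$.

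## 5. Sequence space

We prove Theorem 2. By rescaling we may take $\epsilon_n=1$. Write $C=C_n$, so that $\beta_n=C^p/n$, and put

$$I(A)=\int_0^A\min(1,x^{-2/p})\,\mathrm dx.$$

Then $I(1)=1$ and $I(\infty)=2/(2-p)$.

### 5.1. UPPER BOUNDS

This step is as in DJ. Take $\delta=\delta_n$. By (3.1), the total risk of thresholding is at most $U\{n\delta_n+\sum m(\theta_i)\}$. Here $n\delta_n=o(C^p)$ and $U\sim\{2\log(\beta_n^{-1})\}^{1-p/2}$. On the strong ball, $\sum m(\theta_i)\le C^p$. On the weak ball, monotonicity of $m$ in $|\theta|$ gives

$$\sum_i m(\theta_i)\le\int_0^\infty m(Cs^{-1/p})\,\mathrm ds=C^pI(\infty).$$

Both upper bounds follow.

### 5.2. LOWER BOUNDS

We place spikes at random and remove them one at a time, much as coordinates are changed one at a time in the lemma of Assouad (1983). Note first that Lemma 2 holds for a randomized estimator $\hat\theta(Y,W)$, where $W$ is independent of $Z$ and its law does not depend on $\theta$. One simply includes an expectation over $W$ in the definition of $\|g\|^2$.

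**Lemma 3** *Let $t\ge3$, and let $\Theta\subset\mathbb R^n$ be closed under permuting coordinates and under setting a coordinate to zero. Suppose that $\Theta$ contains $a=(a_1,\dots,a_k,0,\dots,0)$, where $k<n$ and $0\le a_j\le\mu$. If an estimator has risk at most $B$ throughout $\Theta$, then*

$$\|a\|_2\sqrt{1-1/t}\le\sqrt B\left\{1+\sqrt{\frac{k}{\delta(n-k)}}\right\}.\tag{5.1}$$

***Proof.*** Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$, independent of the noise. Let $\theta$ have entry $a_j$ at position $\pi(j)$ for each $j\le k$, and zeros elsewhere. Let $\theta^{(j)}$ be the same vector with the entry at $\pi(j)$ set to zero. All these vectors lie in $\Theta$. Averaging over $\pi$ and the noise $z$, define

$$r_j=\mathrm E[\{\hat\theta_{\pi(j)}(\theta+z)-a_j\}^2],\qquad
s_j=\mathrm E[\{\hat\theta_{\pi(j)}(\theta^{(j)}+z)\}^2].$$

Then $\sum_jr_j\le B$. Given the positions of the other $k-1$ spikes, $\theta^{(j)}$ is fixed, and $\pi(j)$ is uniform on $n-k+1$ positions at which $\theta^{(j)}$ vanishes. Hence $s_j\le B/(n-k)$.

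Now regard $\hat\theta_{\pi(j)}$ as a randomized estimator based on $y_{\pi(j)}$, with $W$ consisting of $\pi$ and the remaining observations. Its risk is $r_j$ at $a_j$ and $s_j$ at $0$. By Lemma 2,

$$a_j\sqrt{1-1/t}\le\sqrt{r_j}+\sqrt{\frac{B}{\delta(n-k)}}.$$

Taking Euclidean norms over $j\le k$ gives (5.1). □

Apply the lemma with $\delta=\beta_n$. The hypotheses of Theorem 2 imply that $\mu\sim t\to\infty$ and $\kappa=(C/\mu)^p\to\infty$. Fix $A\ge1$ and choose

$$k=\lfloor A\kappa\rfloor,\qquad a_j=\min(\mu,Cj^{-1/p})=\mu\min\{1,(j/\kappa)^{-1/p}\}.$$

Since $k/(\delta n)\le A\mu^{-p}\to0$, we have $k=o(n)$, and the factor in braces in (5.1) tends to 1. The vector $a$ lies in the weak ball for every $A$, and in the strong ball when $A=1$. By convergence of Riemann sums,

$$\|a\|_2^2\sim\kappa\mu^2I(A)\sim C^pt^{2-p}I(A).$$

Thus $B\ge C^pt^{2-p}I(A)\{1+o(1)\}$, uniformly over estimators. Taking $A=1$ for the strong ball, and letting $A\to\infty$ after $n\to\infty$ for the weak ball, completes the proof of Theorem 2. □
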